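# The Price of Answering Immediately: Optimal Sequential Defenses against Model Stealing by Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender who sees all of an attacker's queries before responding can make a regression fit err far more than the responses themselves do. We ask how much of this amplification survives when the attacker sends the same IID queries and runs the same algorithm, but waits for each response. For Gaussian queries with $n/d\to\alpha$, we find the exact limit of the optimal privacy level over all sequential defenses, against least squares and against ridge regression with a general query covariance. The limit is determined by three ordinary differential equations, and has a closed form for minimum-norm interpolation. As $\alpha\to1$, the optimal gain-to-loss ratio against least squares falls from $4/(\alpha-1)^2$ to $\ln(1/|\alpha-1|)/|\alpha-1|$, only a logarithmic factor above that of IID noise. As $\alpha\to\infty$, its excess over one falls from $2/\sqrt\alpha$ to $(\ln\alpha)/\alpha$.

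## 1 Introduction

A model offered through a query interface can be copied by fitting a new model to its responses (Tramèr et al., 2016). In the model privacy framework of Wang, Yang and Ding (2025), the owner perturbs the responses and weighs the error of the copy against the error suffered by benign users. One of their main findings is that query-dependent perturbations can make the first error much larger than the second.

Their defenses Order Disguise and Misleading Variable Projection use the entire design matrix to compute the first response. Their threat model, however, also allows the attacker to wait for each response, and they leave optimal defenses in that setting open. We isolate the effect of waiting:

> If the queries and the learning algorithm stay the same, and only the timing of the responses changes, how much privacy is lost?

Several lines of work are related. Exact high-dimensional risks of ridge regression and least squares are known for independent noise (Dobriban and Wager, 2018; Hastie et al., 2022). Hassibi and Kailath (2001) bound the worst-case amplification of disturbances by recursive least squares. Their worst case is taken with the regressors given, which corresponds to a batch defender. Wang and Chaudhuri (2018) likewise poison a data stream that is known in advance. A recent study of distillation (arXiv:2612.45912) allows stateful servers, and asks whether they can stop general learners.

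Closest to our problem, Zhang, Zhu and Lessard (2020) formulate online data poisoning as stochastic control and solve it numerically. Margiotta, Goldt and Sanguinetti (2023) derive steady states of stochastic gradient descent under label poisoning, for greedy strategies or infinite mini-batches. In the experiments of both papers, online strategies nearly match those that know the future. We know of no earlier exact optimum over all online strategies in high-dimensional regression.

This paper makes two contributions. **First,** it solves the sequential defender's problem against ridge regression. Although the state of this control problem contains a $d\times d$ random matrix, the limiting value function is described by three scalars. **Second,** it evaluates the solution for least squares. Near $n=d$, the best sequential gain is the square root of the best batch gain, up to a logarithmic factor. The advantage of knowing the future queries is therefore unbounded.

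Section 2 formulates the problem. Section 3 treats ridge regression, Section 4 treats least squares, and Section 5 concludes. All proofs are in the supplementary material that follows.

## 2 Formulation of the Sequential Defense Problem

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $s_{\min}$ for the smallest eigenvalue. A scalar added to a matrix stands for a multiple of the identity. A dot denotes a derivative in $\tau$. Constants $C$ may change from line to line.

### 2.1 Threat Model and Objectives

The defender owns $f^*(x)=x^\top\beta$ and returns $\tilde Y_t=X_t^\top\beta+e_t$ for $t=1,\dots,n$. For a penalty matrix $\Lambda\succeq0$ known to the defender, the attacker computes
$$\hat\beta=\arg\min_b\ \frac1d\sum_{t=1}^n(\tilde Y_t-X_t^\top b)^2+b^\top\Lambda b,$$
taking the minimizer of least norm if there are several.

**Assumption 1 (Same Query Behavior).** The queries of benign users and of the attacker are IID $N(0,I_d)$, and $n/d\to\alpha\in(0,\infty)$.

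Ridge regression with parameter $\rho$ and query covariance $\Sigma\succ0$ takes this form after whitening, with $\Lambda=\rho\Sigma^{-1}$.

Following Wang, Yang and Ding (2025), the *privacy level* of a defense is the prediction risk $\mathbb E\|\hat\beta-\beta\|^2$, and its *utility loss* is $n^{-1}\sum_t\mathbb Ee_t^2$. A defense may use $\beta$ and private randomness. In a *batch* defense, $e_t$ may depend on all queries. In a *sequential* defense, it may depend only on $X_1,\dots,X_t$.

**Assumption 2 (Polynomial Moments).** For an arbitrary fixed $K>0$, defenses satisfy $\max_t\mathbb Ee_t^4\le n^K$.

Let $\mathrm{PL}^{\rm seq}_n(U)$ be the supremum of the privacy level over such sequential defenses with utility loss at most $U$.

**Remark 1 (Discussion on the Moment Condition).** Utility loss is an expectation. Without Assumption 2, a defender facing least squares could spend its whole budget on extremely rare, nearly singular designs, and the supremum would be infinite. None of our limits depends on $K$.

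### 2.2 Baseline Defenses

For $\Lambda=0$ and $\alpha\neq1$, define the *gain* of a defense as the limit of its privacy level minus that of no defense, divided by its utility loss. Write $\Gamma_{\rm seq}$ and $\Gamma_{\rm batch}$ for the optimal gains.

**Example 1 (IID and Batch Defenses).** The best batch defense perturbs along the singular vector of the design with the smallest nonzero singular value. That singular value is asymptotic to $\sqrt d\,|1-\sqrt\alpha|$, with exponentially small deviation probabilities (Davidson and Szarek, 2001). The gain of IID noise comes from the mean of an inverse Wishart matrix. These facts give
$$\Gamma_{\rm IID}=\frac{\min(\alpha,1)}{|\alpha-1|},\qquad \Gamma_{\rm batch}=\frac{\alpha}{(1-\sqrt\alpha)^2}.$$

**Example 2 (A Defense with Memory).** Let $\alpha>1$. Answer the first $d-1$ queries exactly, choose $v$ orthogonal to them, and use $e_t=X_t^\top v$ afterwards. The attacker obtains exactly $\beta+v$, so the gain is $\alpha/(\alpha-1)=1+\Gamma_{\rm IID}$.

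## 3 Defending against Ridge Regression

**Assumption 3 (Penalty).** The norms $\|\Lambda\|$ and $\|\beta\|$ are bounded. The empirical spectral law of $\Lambda$ converges weakly to $H$, and $s_{\min}(\Lambda)\to g_0:=\min\operatorname{supp}H$. For the eigenpairs $(s_j,v_j)$ of $\Lambda$, the measure $\sum_j(v_j^\top\beta)^2\delta_{s_j}$ converges weakly to $\pi$. Either $g_0>0$ or $\alpha>1$.

Put $\tau_t=\alpha t/n$ and
$$G_t=\Lambda+\frac1d\sum_{i\le t}X_iX_i^\top,\qquad S_t=-\Lambda\beta+\frac1d\sum_{i\le t}X_ie_i,$$
so that $\hat\beta-\beta=G_n^{-1}S_n$. As $t/d\to\tau$, the spectral law of $G_t$ converges to a deterministic law $H_\tau$. Let
$$g(\tau)=\min\operatorname{supp}H_\tau,\qquad y(\tau,r)=\Big(1+\int\frac{H_\tau(ds)}{s+r}\Big)^{-1}\quad\text{for }r>-g(\tau).$$
With $y_0=y(0,\cdot)$, the law $H_\tau$ is determined by
$$y(\tau,r)=y_0\big(r+\tau y(\tau,r)\big),\qquad r>0\tag{1}$$
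(Marchenko and Pastur, 1967; Silverstein and Bai, 1995).

Fix a *price* $\lambda>0$, which will act as a Lagrange multiplier for the utility loss. For three scalars $(\kappa,r,\eta)$, define
$$r_\pm=r\pm\sqrt\eta,\quad y_\pm=y(\tau,r_\pm),\quad \bar y=\frac{y_++y_-}2,\quad\theta=\frac{y_+-y_-}{r_+-r_-},\quad c=\lambda-\kappa\theta .$$
Both $\bar y\in(0,1)$ and $\theta>0$ are even analytic functions of $\sqrt\eta$, so they are smooth at $\eta=0$. Solve the system
$$-\dot\kappa=\frac{\lambda\kappa\theta}{c},\qquad-\dot r=\frac{\lambda\bar y}{c},\qquad-\dot\eta=\Big(1+\frac\lambda c\Big)\theta\eta+\frac{\kappa\bar y^2}{c}\tag{2}$$
backward from $(\kappa,r,\eta)=(1,0,0)$ at $\tau=\alpha$.

**Definition 1 (Critical Price).** The solution is *regular* wherever $c>0$ and $r_->-g(\tau)$. A price is *admissible* if its solution is regular on all of $[0,\alpha]$. The *critical price* $\lambda_*$ is the infimum of the admissible prices.

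Along a regular solution, set
$$p_\tau(s)=\frac{\kappa}{(s+r_+)(s+r_-)},\qquad q_\tau(s)=\frac{\bar y-\theta(s+r)}{c}\,p_\tau(s).$$
For an admissible price, set $J(\lambda)=\int s^2p_0(s)\,\pi(ds)$.

**Algorithm 1: Defense Mechanism "Two-Ridge Feedback".**

*Input:* a price whose solution is regular on $[\sigma,\alpha]$, and seeds $|\xi_t|\le1$.

1. Choose $\epsilon_0>0$ with $g+r_-\ge3\epsilon_0$ on $[\sigma,\alpha]$.
2. Answer the first $t_0=\lceil n\sigma/\alpha\rceil$ queries exactly. Choose a bounded starting vector $S_{t_0}$, which may depend on these queries.
3. For $t>t_0$, compute $e_t^*=X_t^\top q_{\tau_t}(G_{t-1})S_{t-1}$. If $s_{\min}(G_{t-1})<g(\tau_{t-1})-\epsilon_0$, use $e_t^*=0$ instead.
4. Respond with perturbation $e_t=e_t^*+\xi_t$, and update $S_t=S_{t-1}+X_te_t/d$.

By partial fractions, $e_t^*$ is a linear combination of the two predictions $X_t^\top(G_{t-1}+r_\pm)^{-1}S_{t-1}$ when $\eta>0$. The defender thus runs two ridge regressions on its own past perturbations, with penalties that vary over time.

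**Theorem 1.** *Under Assumptions 1–3, $0<\lambda_*<\infty$ and every $\lambda>\lambda_*$ is admissible. For every $U>0$,*
$$\lim_{n\to\infty}\mathrm{PL}_n^{\rm seq}(U)=\inf_{\lambda>\lambda_*}\{J(\lambda)+\alpha\lambda U\}.$$
*The same limit holds if the defender is restricted to random mixtures of scalar multiples of IID noise and of the perturbations from Algorithm 1.*

The term $J(\lambda)$ contains the attacker's shrinkage bias and what the defender gains by reinforcing it. For ordinary least squares, $J=0$, and the theorem gives $\Gamma_{\rm seq}=\alpha\lambda_*$.

**Remark 2 (Origin of the Method).** Certifying an energy gain by a Riccati equation and a completion of squares is the idea of the stochastic bounded real lemma (El Bouhtouri, Hinrichsen and Pritchard, 1999). Here the unknown is a function of a growing random matrix. The new observation is that the limiting equation preserves rational functions with two poles. Related devices are the pole expansions of Choodnovsky and Choodnovsky (1977) and the moving resolvent barriers of Batson, Spielman and Srivastava (2012).

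## 4 Defending against Least Squares

Let $\Lambda=0$. The results are stated in terms of
$$w_*(\alpha)=\frac{\Gamma_{\rm seq}}{\Gamma_{\rm IID}}\ge1,\qquad\psi(w)=w-1-\ln w .$$

### 4.1 Fewer Queries than Parameters

**Theorem 2.** *Under Assumptions 1 and 2 with $\alpha<1$,*
$$\psi(w_*)=\ln\frac1{1-\alpha}.$$
*Equivalently, $\Gamma_{\rm seq}=\alpha w_*/(1-\alpha)$, where $w_*>1$ solves $w_*\exp(1-w_*)=1-\alpha$.*

The defense in the proof starts with a short burst of noise. Afterwards, it predicts the perturbation at each new query by interpolating its earlier perturbations, and responds with a negative multiple of that prediction. Table 1 evaluates the formulas.

| $\alpha$ | IID noise | Best sequential defense | Best batch defense |
|---|---|---|---|
| 0.5 | 1 | 2.68 | 5.83 |
| 0.9 | 9 | 44.0 | 342 |
| 0.99 | 99 | 756 | 39,400 |

*Table 1. Limiting gains against minimum-norm interpolation.*

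### 4.2 More Queries than Parameters

For $\alpha>1$, Theorem 1 determines $w_*$ for every nonsingular query covariance. We have no closed form, but both ends of the range can be evaluated.

**Theorem 3.** *Under Assumptions 1 and 2, the following hold:*

*(i) As $\alpha\downarrow1$, $\ \psi(w_*)=\ln\frac1{\alpha-1}-1+o(1)$.*

*(ii) As $\alpha\to\infty$, $\ \psi(w_*)=\alpha+O(1)$.*

Two observations follow, with $n\to\infty$ taken first.

**1: Waiting removes most of the amplification.** As $\alpha\to1$ from either side,
$$\Gamma_{\rm IID}\sim\frac1{|\alpha-1|},\qquad\Gamma_{\rm seq}\sim\frac{\ln(1/|\alpha-1|)}{|\alpha-1|},\qquad\Gamma_{\rm batch}\sim\frac4{(\alpha-1)^2}.$$

**2: With many queries, serving a shifted model is nearly optimal.** Serving a fixed $\beta+v$ in place of $\beta$ has gain one. As $\alpha\to\infty$,
$$\Gamma_{\rm seq}=1+\frac{\ln\alpha+O(1)}{\alpha},\qquad\Gamma_{\rm batch}=1+\frac{2+o(1)}{\sqrt\alpha}.$$

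## 5 Conclusions

The benefit of query-dependent perturbations depends strongly on when they must be chosen. Near the interpolation threshold, optimal use of past queries improves on IID noise by a factor $\ln(1/|\alpha-1|)$, while access to future queries improves on it by $4/|\alpha-1|$. An attacker can deny that access without sending a single unusual query.

The results assume Gaussian queries and a known learning algorithm. In particular, they do not cover the polynomial features for which Order Disguise was designed, whose leverages do not concentrate. That case and attackers who use the Lasso remain open.

## Supplementary Material: Proofs

Let $\mathcal F_t$ be generated by $X_1,\dots,X_t$ and the defender's private randomness. Write $\mathcal E=d^{-1}\sum_t\mathbb Ee_t^2$, which is $n/d$ times the utility loss.

Call an event *negligible* if its probability is exponentially small in $n$. Assumption 2 and Hölder's inequality give the following rule. A quadratic expression in the perturbations, whose coefficients have polynomially bounded moments of each fixed order, has polynomially bounded $L^{3/2}$ norm. Its expectation over a negligible event is therefore exponentially small.

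### A. Random Matrix Estimates

**Lemma 1.** *Under Assumptions 1 and 3, the following hold:*

*(i) $g(\tau)=\sup_{\zeta>-g_0}\{\tau y_0(\zeta)-\zeta\}$. The function $g$ is continuous, and $y$ is jointly analytic on $\{r>-g(\tau)\}$.*

*(ii) Fix $\delta>0$. Outside a negligible event, for all $t\le n$, we have $|s_{\min}(G_t)-g(\tau_t)|\le\delta$ and $\|G_t\|\le C$, and the spectral law of $G_t$ is within Lévy distance $\delta$ of $H_{\tau_t}$.*

*(iii) $g(\alpha)>0$, and each fixed moment of $\|G_n^{-1}\|$ is polynomially bounded.*

*Proof.* Let $\tilde g(\tau)$ be the supremum in (i). It is 1-Lipschitz, because $0<y_0<1$.

On $r>-g(\tau)$, the map $\zeta(r)=r+\tau y(\tau,r)$ is analytic with derivative at least one. By (1), the Stieltjes transform of $H$ continues analytically, with real values, to the range of this map. By Stieltjes inversion, that range cannot contain $-g_0$. Hence (1) holds for all $r>-g(\tau)$, and $-r=\tau y_0(\zeta(r))-\zeta(r)\le\tilde g(\tau)$. Thus $g\le\tilde g$.

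For the converse we use Gordon's min–max inequality, in the form given by Thrampoulidis, Oymak and Hassibi (2015). For a standard Gaussian matrix $\mathbf X$, independent standard Gaussian vectors $h,h'$, compact index sets and continuous $\phi$, it states that
$$\mathbb P\big(\min_u\max_v\{v^\top\mathbf Xu+\phi(u,v)\}<x\big)\le2\,\mathbb P\big(\min_u\max_v\{\|u\|h^\top v+\|v\|h'^\top u+\phi(u,v)\}\le x\big).$$
Take $\|u\|=1$, $\|v\|\le1$ and $\phi=\{d(1-\|v\|^2)u^\top\Lambda u\}^{1/2}$. The left min–max is $\{d\,s_{\min}(G_t)\}^{1/2}$. The square of the right one is
$$\min_u\big\{(\|h\|+h'^\top u)_+^2+d\,u^\top\Lambda u\big\}.$$
Fix $\zeta>-g_0$ and let $\hat m=h'^\top(\Lambda+\zeta)^{-1}h'/d$. Cauchy–Schwarz gives $d\,u^\top(\Lambda+\zeta)u\ge(h'^\top u)^2/\hat m$. So the last display is at least $\|h\|^2/(1+\hat m)-d\zeta$, which after division by $d$ tends to $\tau y_0(\zeta)-\zeta$. Therefore $s_{\min}(G_t)\ge\tilde g(\tau)-o_{\mathbb P}(1)$. Weak convergence gives $s_{\min}(G_t)\le g(\tau)+o_{\mathbb P}(1)$. Hence $g=\tilde g$, and $s_{\min}(G_t)\to g(\tau)$ in probability.

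By Cauchy–Schwarz, $\zeta\mapsto1/\int(s+\zeta)^{-1}H(ds)$ is concave, and hence so is $y_0$. Thus $\zeta(r)$ is the unique root of $\zeta-\tau y_0(\zeta)=r$ at which the left side has positive slope. The implicit function theorem completes (i).

The convergences in (ii) hold along every sequence $t/d\to\tau$, with limits continuous in $\tau$, so they are uniform in $t$. The square roots of the extreme eigenvalues are $d^{-1/2}$-Lipschitz in the Gaussian entries. Replacing one query changes the Lévy distance by at most $2/d$. Gaussian concentration and McDiarmid's inequality now give (ii).

Part (iii) is immediate if $g_0>0$. If $\alpha>1$, then $g(\alpha)\ge(\sqrt\alpha-1)^2$, and each diagonal entry of $(G_n-\Lambda)^{-1}$ has the law of $d/\chi^2_{n-d+1}$. ∎

### B. Completion of Squares

**Lemma 2.** *Let the solution of (2) be regular on $[\sigma,\alpha]$. Define $t_0,S_t,e_t^*$ as in Algorithm 1, but let $(e_t)_{t>t_0}$ be any sequential defense. Put $V_t=S_t^\top p_{\tau_t}(G_t)S_t$ on the event $A_t=\{s_{\min}(G_t)\ge g(\tau_t)-\epsilon_0\}$, and $V_t=0$ otherwise. Uniformly under Assumption 2,*
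$$\mathbb E\|G_n^{-1}S_n\|^2-\lambda\mathcal E=\mathbb EV_{t_0}-\frac1d\sum_{t>t_0}c(\tau_t)\,\mathbb E(e_t-e_t^*)^2+o(1+\mathcal E).\tag{3}$$
*Moreover, the perturbations of Algorithm 1 satisfy $\sup_{n,t}\mathbb Ee_t^4<\infty$.*

*Proof.* Fix $t>t_0$. Write $G=G_{t-1}$, $S=S_{t-1}$, $X=X_t$ and $e=e_t$, and evaluate all coefficients at $\tau=\tau_t$. On $A_{t-1}$, the matrices $R_\pm=(G+r_\pm)^{-1}$ are positive definite and bounded. Define
$$z_0=X^\top R_+R_-S,\qquad z_1=X^\top(G+r)R_+R_-S,\qquad z_\pm=X^\top R_\pm S=z_1\mp\sqrt\eta\,z_0,$$
$$\ell_\pm=X^\top R_\pm X/d,\qquad\ell_0=X^\top R_+R_-X/d.$$
Direct multiplication verifies the recursive least squares update
$$(G_t+r_\pm)^{-1}S_t=R_\pm S+\frac{R_\pm X}{d}\cdot\frac{e-z_\pm}{1+\ell_\pm}.$$
Taking the inner product of these two vectors shows that $d\{S_t^\top p_\tau(G_t)S_t-S^\top p_\tau(G)S\}$ equals
$$\kappa\Big\{z_0\frac{e-z_+}{1+\ell_+}+z_0\frac{e-z_-}{1+\ell_-}+\frac{\ell_0(e-z_+)(e-z_-)}{(1+\ell_+)(1+\ell_-)}\Big\}.\tag{4}$$

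Note that $\theta=y_+y_-\int\{(s+r_+)(s+r_-)\}^{-1}H_\tau(ds)$. Fix $\delta>0$. By Lemma 1 and concentration of Gaussian quadratic forms, outside a negligible event and for all $t$,
$$\Big|\frac1{1+\ell_\pm}-y_\pm\Big|\le\delta,\qquad\Big|\frac{\ell_0}{(1+\ell_+)(1+\ell_-)}-\theta\Big|\le\delta .$$
Since $y_\pm=\bar y\pm\theta\sqrt\eta$, expression (4) is then
$$\kappa\{\theta(e-z_1)^2+2\bar yz_0(e-z_1)+\theta\eta z_0^2\}+O(\delta)(e^2+z_0^2+z_1^2).$$
Now subtract $\lambda e^2$, use $e_t^*=\kappa(\bar yz_0-\theta z_1)/c$, and add the change of $p$ from $\tau_{t-1}$ to $\tau_t$. This gives
$$d(V_t-V_{t-1})-\lambda e^2=-c(e-e_t^*)^2+B+S^\top\dot p_\tau(G)S+O(\delta)(e^2+z_0^2+z_1^2+\|S\|^2),\tag{5}$$
where $B=c(e_t^*)^2+\kappa(\theta z_1^2-2\bar yz_0z_1+\theta\eta z_0^2)$ does not involve $e$.

Put $u=s+r$. The query $X$ is independent of $\mathcal F_{t-1}$. Hence, on $A_{t-1}$, we have $\mathbb E(B\mid\mathcal F_{t-1})=S^\top\varphi(G)S$, where
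$$(u^2-\eta)^2\varphi(s)=\frac{\kappa^2}c(\bar y-\theta u)^2+\kappa(\theta u^2-2\bar yu+\theta\eta).$$
On the other hand,
$$-(u^2-\eta)^2\dot p_\tau(s)=-\dot\kappa(u^2-\eta)+\kappa(2u\dot r-\dot\eta).$$
The three equations in (2) say exactly that the coefficients of $u^2$, $u$ and $1$ agree. So $B+S^\top\dot p_\tau(G)S$ has conditional mean zero on $A_{t-1}$.

For the error terms, $\mathbb E(z_0^2+z_1^2\mid\mathcal F_{t-1})\le C\|S\|^2$ on $A_{t-1}$. Also $\|S_t-S_{t_0}\|^2\le\|G_n\|\,d^{-1}\sum_ie_i^2$, so $\mathbb E\|S_t\|^2\le C(1+\mathcal E)$.

Take expectations in (5), discarding negligible events by the rule above, and sum over $t$. Since $p_\alpha(s)=s^{-2}$, Lemma 1(iii) gives $\mathbb EV_n=\mathbb E\|G_n^{-1}S_n\|^2+o(1)$. As $\delta$ is arbitrary, (3) follows.

Under Algorithm 1, $|e_t|\le|X_t^\top v|+1$ for an $\mathcal F_{t-1}$-measurable $v$ with $\|v\|\le C\|S_{t-1}\|$. Therefore
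$$\|S_t\|^2-\|S_{t-1}\|^2=2e_tX_t^\top S_{t-1}/d+e_t^2\|X_t\|^2/d^2$$
has $L^2$ norm at most $C/d$ times that of $1+\|S_{t-1}\|^2$. Iteration bounds $\mathbb E\|S_t\|^4$, and hence $\mathbb Ee_t^4$. ∎

### C. Proof of Theorem 1

Let $\Delta=G_n^{-1}d^{-1}\sum_tX_te_t$. The next lemma turns any failure of (2) into an effective defense.

**Lemma 3.** *If $\lambda$ is not admissible and $0<\lambda'<\lambda$, then there are sequential defenses with bounded fourth moments such that $\liminf_n(\mathbb E\|\Delta\|^2-\lambda'\mathcal E)>0$.*

*Proof.* Let $\theta_0$ be the value of $\theta$ at $\tau=\alpha$. If $\lambda\le\theta_0$, use IID random signs. Then $\mathcal E\to\alpha$ and $\mathbb E\|\Delta\|^2=\mathcal E\cdot\mathbb E(X_n^\top G_n^{-2}X_n/d)$. The Sherman–Morrison formula gives $X_n^\top G_n^{-2}X_n/d\to\theta_0$ in probability, and Fatou's lemma finishes this case.

Otherwise, let $(\sigma_*,\alpha]$ be the maximal interval of regularity, where $\sigma_*\ge0$.

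*Case 1: $\inf c=0$ on this interval.* Choose a nondegenerate compact subinterval $I$ on which $c\le(\lambda-\lambda')/2$. Run Algorithm 1 from $\sigma=\min I$ and $S_{t_0}=0$. Take independent random signs as seeds when $\tau_t\in I$, and zero seeds otherwise. Then $\mathcal E\ge|I|-o(1)$, and (3) gives
$$\mathbb E\|\Delta\|^2-\lambda'\mathcal E\ge(\lambda-\lambda')|I|/2-o(1).$$

*Case 2: $\inf c>0$.* We have $\kappa\ge1$, $\kappa\theta\le\lambda$ and $\bar y\le1$. So $\dot\kappa$ and $\dot r$ are bounded, and $|\dot\eta|\le C(1+\eta)$. The solution therefore has a finite limit at $\sigma_*$. Maximality forces $g+r_-\to0$, and thus $p_\tau(g(\tau))\to\infty$. Choose $\sigma>\sigma_*$ with
$$p_\sigma(g(\sigma))>\frac{\lambda}{\lambda-\lambda'}\,g(\alpha)^{-2}.$$
Run Algorithm 1 with zero seeds, starting from a unit eigenvector $v$ for the smallest eigenvalue of $G_{t_0}$. By (3) and Lemma 1,
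$$\mathbb E\|\Delta+G_n^{-1}v\|^2-\lambda\mathcal E\to p_\sigma(g(\sigma)).$$
Moreover,
$$\|\Delta+G_n^{-1}v\|^2\le\frac\lambda{\lambda'}\|\Delta\|^2+\frac\lambda{\lambda-\lambda'}\|G_n^{-1}\|^2,$$
and $\mathbb E\|G_n^{-1}\|^2\to g(\alpha)^{-2}$. The claim follows. ∎

*Admissible prices.* If $\lambda$ is admissible, (3) with $S_0=0$ gives $\mathbb E\|\Delta\|^2\le\lambda\mathcal E+o(1+\mathcal E)$. By Lemma 3, every larger price is then admissible. Since $\|\Delta\|^2\le\|G_n^{-1}\|\,d^{-1}\sum_te_t^2$, the same reasoning shows that every price above $1/g(\alpha)$ is admissible. Thus $0<\theta_0\le\lambda_*\le1/g(\alpha)$.

*Upper bound.* For $\lambda>\lambda_*$, apply (3) with $\sigma=0$ and $S_0=-\Lambda\beta$. Then $V_0\to J(\lambda)$, so $\mathrm{PL}_n^{\rm seq}(U)\le J(\lambda)+\alpha\lambda U+o(1)$.

*Lower bound.* Let $P_n(U)$ be the optimum over the restricted class in the theorem. It is nondecreasing, concave by random mixing, and locally bounded uniformly in large $n$. Any subsequence has a further subsequence along which $P_n$ converges on $(0,\infty)$ to a concave function $P$.

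Fix $U$, and let $\alpha\lambda\ge0$ be a supergradient of $P$ at $U$. Along this subsequence, all defenses in the class with bounded utility loss satisfy
$$\limsup\,(\mathbb E\|\hat\beta-\beta\|^2-\lambda\mathcal E)\le P(U)-\alpha\lambda U.\tag{6}$$

Suppose $\lambda<\lambda_*$. Lemma 3 supplies defenses for which $\mathbb E\|\Delta\|^2-\lambda\mathcal E$ has positive lower limit. Multiply their perturbations by a large constant and by one independent random sign. The sign removes the cross term with the bias, so the left side of (6) becomes arbitrarily large. Hence $\lambda\ge\lambda_*$.

For any $\lambda_1>\lambda$, run Algorithm 1 at price $\lambda_1$ with $\sigma=0$, $S_0=-\Lambda\beta$ and zero seeds. By (3) and (6),
$$P(U)\ge J(\lambda_1)+\alpha\lambda U=\{J(\lambda_1)+\alpha\lambda_1U\}-\alpha(\lambda_1-\lambda)U.$$
Letting $\lambda_1\downarrow\lambda$ shows that $P(U)$ is at least the stated infimum. ∎

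### D. Proof of Theorem 2

Let $\Delta_t$ be the minimum-norm solution of $X_i^\top b=e_i$ for $i\le t$. The error $\hat\beta-\beta$ is the orthogonal sum of $\Delta_n$ and the error under no defense. So the gain is the limit of $\alpha\mathbb E\|\Delta_n\|^2/\mathcal E$.

Put $z_t=X_t^\top\Delta_{t-1}$, and let $N_t\sim\chi^2_{d-t+1}$ be the squared distance from $X_t$ to the span of the earlier queries. Gram–Schmidt orthogonalization gives
$$\|\Delta_t\|^2=\|\Delta_{t-1}\|^2+(e_t-z_t)^2/N_t,\qquad\mathbb E(z_t^2\mid\mathcal F_{t-1})=\|\Delta_{t-1}\|^2.\tag{7}$$
For each fixed $\delta$, outside a negligible event, $d/N_t$ is within $\delta$ of $1/(1-\tau_t)$ for all $t$. The singular value bound in Example 1 gives $\mathbb E\|\Delta_t\|^2\le\mathbb E\|\Delta_n\|^2\le C\mathcal E+o(1)$.

Fix $\epsilon>0$, and define $w(\tau)>1$ by $\psi(w)=\epsilon-\ln(1-\tau)$. Put
$$\lambda=\frac{w(\alpha)}{1-\alpha},\qquad\kappa=\frac{\lambda(1-\tau)}w,\qquad c=\lambda\Big(1-\frac1w\Big).$$
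Then $\kappa(\alpha)=1$, $\dot\kappa=-\lambda/(w-1)$, and
$$\frac{\kappa(e-z)^2}{1-\tau}-\lambda e^2=-c\Big(e+\frac z{w-1}\Big)^2-\dot\kappa z^2.$$
Summing the expected increments of $\kappa(\tau_t)\|\Delta_t\|^2$ therefore yields
$$\mathbb E\|\Delta_n\|^2-\lambda\mathcal E=-\frac1d\sum_tc(\tau_t)\,\mathbb E\Big(e_t+\frac{z_t}{w(\tau_t)-1}\Big)^2+o(1+\mathcal E).$$
Thus $\Gamma_{\rm seq}\le\alpha\lambda$.

For the converse, take $\epsilon<\alpha$ and $e_t=-z_t/\{w(\tau_t)-1\}+\xi_t\mathbf 1\{\tau_t\le\epsilon\}$, with independent random signs $\xi_t$. By (7), each increment of $\|\Delta_t\|^2$ has $L^2$ norm at most $C/d$ times that of $1+\|\Delta_{t-1}\|^2$. So the fourth moments of the perturbations are bounded.

Here $\mathcal E\ge\epsilon-o(1)$, and the subtracted sum is at most $\epsilon\,c(\epsilon)+o(1)$. Rescaling to the given budget shows $\Gamma_{\rm seq}\ge\alpha\{\lambda-c(\epsilon)\}$. As $\epsilon\downarrow0$, we have $c(\epsilon)\to0$, and both bounds converge to the stated value. ∎

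### E. Proof of Theorem 3

**A change of variables.** For $H=\delta_0$, equation (1) says that $x=1-y(\tau,r)$ satisfies
$$r=\frac{(1-x)(1-\tau x)}x,\qquad0<x<\min(1,\tau^{-1/2}).$$
Set $a=1-y_-$, $b=1-y_+$ and $w=\lambda/(\kappa\theta)$. Then $\theta=ab/(1-\tau ab)$. At $\tau=\alpha$, we have $a=b=1/\alpha$ and $w=\lambda\alpha(\alpha-1)$. Hence $w_*$ is the infimum of $w(\alpha)$ over admissible prices.

For $\tau<\alpha$, system (2) gives
$$-\dot r_\pm=y_\pm\pm\frac{y_\pm^2}{(w-1)(a-b)},\qquad\frac{d}{d\tau}\ln\frac{\kappa}{r_+-r_-}=\frac{2\theta y_+y_-}{(w-1)(a-b)^2}.$$
We also have $\kappa/(r_+-r_-)=\lambda/\{w(a-b)\}$, $\ \partial_\tau r=-(1-x)$ and $\partial_xr=-(1-\tau x^2)/x^2$. With
$$f(x)=x(1-x),\qquad k(x,x')=\frac{f(x)f(x')}{1-\tau xx'},$$
the system becomes
$$-\dot a=\frac{k(a,a)}{(w-1)(a-b)},\qquad\dot b=\frac{k(b,b)}{(w-1)(a-b)},\qquad\frac{d\psi(w)}{d\tau}=D,\tag{8}$$
where
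$$D=\frac{k(a,a)-2k(a,b)+k(b,b)}{(a-b)^2}=\sum_{j\ge0}\tau^j\Big(\frac{a^jf(a)-b^jf(b)}{a-b}\Big)^2.\tag{9}$$

As $\tau$ decreases, $a$ increases, while $b$ and $w$ decrease. By the two cases in Lemma 3, regularity can be lost only if $w\to1$, $\tau a^2\to1$ or $a\to1$. The last cannot happen alone, since near the endpoint we would have $|\dot a|\le C(1-a)^2$. So the solution continues as long as $w-1$ and $1-\tau a^2$ stay bounded away from zero.

**Part (i).** Put $\epsilon=1-1/\alpha$, $T=\epsilon+\alpha-\tau$ and $h=a-b$. Choose the price so that $\psi(w(\alpha))=\ln(1/\epsilon)-1+\gamma$, for a fixed $\gamma\ne0$.

The quantity $D$ is the average over $[b,a]^2$ of
$$\partial_x\partial_{x'}k=\frac{f'(x)f'(x')}Q+\tau\frac{xf'(x)f(x')+x'f(x)f'(x')}{Q^2}+\frac{\tau(1+\tau xx')f(x)f(x')}{Q^3},$$
where $Q=1-\tau xx'$. Let $D_0$ be its value at $x=x'=1/\alpha$. There $Q=T\{1+O(\epsilon)\}$, and $\tau=1+O(T)$. Hence
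$$TD_0=1-\frac{2\epsilon}T+\frac{2\epsilon^2}{T^2}+O(\epsilon),\qquad\int_0^\alpha D_0\,d\tau=\ln\frac1\epsilon-1+o(1).$$

Follow the regular solution backward while $h\le\delta T$, for a small absolute constant $\delta$. The square $[b,a]^2$ contains $(1/\alpha,1/\alpha)$, so on it $Q\ge T/2$ and $f\le\epsilon+h\le2T$. The third derivatives of $k$ are then $O(T^{-2})$. For small $\epsilon$ this gives
$$|D-D_0|\le Ch/T^2,\qquad\frac1{4T}\le D\le\frac2T.$$
By (8),
$$-\frac{dh^2}{d\tau}\le\frac{C(\epsilon^2+h^2)}{(w-1)T},\qquad\frac{\dot w}w=\frac D{w-1}\ge\frac1{4(w-1)T}.$$
Write $z=T/\epsilon$. Integrating these inequalities and the bound $D\le2/T$ gives
$$1+\frac{h^2}{\epsilon^2}\le\Big(\frac{w(\alpha)}w\Big)^C,\qquad\psi(w(\alpha))-\psi(w)\le2\ln z .$$

Since $w/2-1\le\psi(w)\le w$, the second inequality implies $w(\alpha)/w\le4(1+\ln z)$. Since $w(\alpha)\to\infty$ as $\epsilon\to0$, it also implies $w(\alpha)/w\to1$ uniformly for bounded $z$. Thus $h/\epsilon$ is bounded by a fixed power of $4(1+\ln z)$, and tends to zero uniformly for bounded $z$.

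It follows that $\sup h/T\to0$, so the restriction $h\le\delta T$ never binds. By dominated convergence, over the whole interval of regularity,
$$\int|D-D_0|\,d\tau\le C\int(h/\epsilon)z^{-2}\,dz\to0 .$$
On that interval, therefore, $1-\tau a^2\ge T/2$ and
$$\psi(w(\tau))=\gamma+\int_0^\tau D_0+o(1).$$
If $\gamma>0$, the solution continues to $\tau=0$. If $\gamma<0$, it cannot, because $\psi\ge0$. This proves (i).

**Part (ii).** Choose the price so that $\psi(w(\alpha))=\alpha+\gamma$, with $\gamma$ fixed and $\alpha$ large. Put
$$Z=(a+b)w,\qquad F=\psi(w)-\tau.$$
Then $|Z(\alpha)-2|\le3(\ln\alpha)/\alpha$ and $F(\alpha)=\gamma$. For a large absolute constant $W\ge128$, follow the regular solution backward while
$$w\ge W,\qquad\tau\le2w,\qquad Z\le3.\tag{10}$$
Here $a\le3/w$ and $\tau a^2\le18/w$. From (9) and the definition of $k$, with absolute implied constants,
$$D=1-2(a+b)+\tau(a+b)^2+O(w^{-2}),\qquad\frac{k(a,a)-k(b,b)}{a-b}=(a+b)\{1+O(w^{-1})\}.$$
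So (8) gives $\dot w=1+O(w^{-1})$ and $d\ln Z/d\tau=O(w^{-2})$. Integrating in $w$ yields
$$Z=2+O\Big(\frac1w+\frac{\ln\alpha}\alpha\Big).$$
In particular, the last restriction in (10) never binds.

Next, $\dot F=D-1=Z(Z\tau-2w)/w^2+O(w^{-2})$, and $|\tau-w|\le|F|+1+\ln w$. Therefore
$$\Big|\frac{dF}{dw}\Big|\le C\,\frac{|F|+\ln w}{w^2}+C\,\frac{\ln\alpha}{\alpha w}.$$
For $W$ and then $\alpha$ sufficiently large, Gronwall's inequality shows that, while (10) holds,
$$|F-\gamma|\le1+|\gamma|/2.\tag{11}$$

Take $\gamma=4W$. Then (11) gives $w>\psi(w)\ge\tau+W$. No restriction in (10) binds, the solution continues to $\tau=0$, and the price is admissible.

Conversely, suppose that $\gamma<0$ and the price is admissible. Then $a<\tau^{-1/2}$ throughout, and the first term of (9) gives $D\ge(1-a-b)^2\ge1-4/\sqrt\tau$. Integrating from zero yields $w\ge\psi(w)\ge\tau-8\sqrt\tau$. For $\tau\ge2W$ this is at least $\tau/2$, so (10) holds on $[2W,\alpha]$. At $\tau=2W$ we have $F\ge-2W$, and (11) forces $\gamma\ge-4W-2$.

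Hence $\psi(w_*)=\alpha+O(1)$. ∎
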